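# When Does Least Squares Rank Minimization Skip a Rank?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-rank matrix can be estimated by least squares with either a rank constraint or a rank penalty. When all responses share one design matrix, the two formulations are known to be equivalent, and the regularization path visits every rank. We ask which other designs have this property. For $p\times k$ matrices with $p,k\ge4$, we classify all positive definite least squares losses for which the equivalence holds for all data. The loss must be a Kronecker product modified in one of two ways: by one additional scalar measurement, or by an arbitrary change of design in a single row or column. For every other design the path skips a rank on an open set of data. Two missing responses can already cause this, and a loss arbitrarily close to the Frobenius loss can skip every intermediate rank. The threshold four cannot be lowered.

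**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Theory

**Keywords:** Rank minimization, solution path, weighted low-rank approximation

## 1. INTRODUCTION

Low-rank estimation underlies reduced-rank regression, multi-task learning and matrix approximation. The rank may be prescribed or penalized, and the two choices are often treated as interchangeable. This article determines when they are.

Consider the linear model
$$z_i=\langle A_i,\Theta\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $\Theta,A_i\in\mathbb R^{p\times k}$. Let $\mathcal L(\Theta)=\sum_i(\langle A_i,\Theta\rangle-z_i)^2$ be the loss and $Q(\Theta)=\sum_i\langle A_i,\Theta\rangle^2$ its quadratic part. We assume throughout that $\Theta$ is identifiable, so that $Q$ is positive definite. Writing $r(\Theta)$ for the rank, the two formulations are
$$\min_\Theta\ \mathcal L(\Theta)\quad\text{s.t.}\quad r(\Theta)\le s,\tag{2}$$
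$$\min_\Theta\ \mathcal L(\Theta)+\lambda\,r(\Theta).\tag{3}$$

A global minimizer of (3) always solves (2) for its own rank. We call $Q$ **gapless** if the converse holds for all data: for every $z$ and $s$, each global minimizer of (2) solves (3) for some $\lambda\ge0$. Otherwise there are rank-constrained estimators that no tuning of $\lambda$ can produce.

Xiang, Zhu, Shen and Ye [15] proved this equivalence for $\|A\Theta-Z\|_F^2$, and remarked that one would not expect it of a nonconvex problem. Bunea, She and Wegkamp [4] had solved (3) for the same loss. Both results reduce to the Eckart–Young theorem [7]. The reduction extends to Kronecker product losses [8, 12], which are the most general gapless class we know of in the literature.

Beyond that class the problem is much harder: weighted rank-one approximation is already NP-hard [9]. Grussler, Rantzer and Giselsson [10] give data-dependent conditions under which Lagrangian duality solves a rank-constrained problem. Kozhasov, Muniz, Qi and Sodomaco [11] study how the number of critical points depends on the inner product. For sparse vectors, Nikolova [14] describes the partial equivalence of the constrained and penalized problems at given data. To our knowledge, it has not been asked which matrix losses give equivalence for all data.

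We answer this question for $p,k\ge4$. First, we find gapless losses that are not Kronecker products. They arise from two different mechanisms, duality and interlacing. Second, we prove that there are no others. We then describe the solution path and obtain explicit criteria for multi-task regression and weighted approximation.

Section 2 states the classification. Section 3 treats the solution path and Section 4 the statistical models. Section 5 contains the proofs, Section 6 gives exact examples, and Section 7 concludes. Table 1 lists the notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $m$ | $\min(p,k)$ |
| $F(X,Y)$, $F(X)$ | A symmetric bilinear form on matrices, and $F(X,X)$ |
| $F[X]$ | The associated operator: $F(X,Y)=\langle F[X],Y\rangle$ |
| $S\otimes T$ | The form with operator $X\mapsto SXT$, for symmetric $S,T$ |
| $C$ | The form $Q^{-1}$ |
| $B$ | The unrestricted least squares estimator |
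| $\tau_s(X)$ | $\sum_{i>s}\sigma_i(X)^2$, with singular values in decreasing order |
| $E_{ij}$ | The matrix units |

## 2. CLASSIFICATION OF GAPLESS LOSSES

We have $\mathcal L(\Theta)=Q(\Theta-B)+\mathcal L(B)$, and $B$ ranges over all matrices as $z$ varies. Put
$$d_s=d_s(B)=\min_{r(\Theta)\le s}Q(\Theta-B),\qquad 0\le s\le m.$$
We begin with a standard observation; compare [14].

**LEMMA 1.** *$Q$ is gapless if and only if, for every $B$,*
$$2d_s\le d_{s-1}+d_{s+1},\qquad 0<s<m.\tag{4}$$

PROOF. Up to a constant, the optimal value of (3) is $\min_s(d_s+\lambda s)$. If the nonincreasing sequence $d_s$ is convex, each $s$ attains this minimum for some $\lambda\ge0$.

If (4) fails at $s$, then $d_s>0$. A minimizer of (2) then has rank exactly $s$, since otherwise a rank-one correction would improve it. For every $\lambda$, one of $s-1$ and $s+1$ gives a smaller value in (3). □

A *change of variables* means a substitution $X=P\Theta R$ with $P,R$ invertible. It preserves rank and gaplessness, and acts on $C$ by a substitution of the same kind.

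**THEOREM 1 (CLASSIFICATION).** *Let $p,k\ge4$. A positive definite form $Q$ is gapless if and only if a change of variables brings it to one of the following forms:*

*(A) $\|X\|_F^2+\langle M,X\rangle^2$, where $M$ is any matrix;*

*(B) $x_1^TGx_1+\sum_{j\ge2}\|x_j\|^2$, where the $x_j$ are the columns of $X$ and $G$ is any positive definite matrix;*

*(C) the form (B) with rows in place of columns.*

*These forms are gapless for all $p$ and $k$.*

**Remark 1.** The loss of [15] is (A) with $M=0$. Any one scalar measurement may be added to it, with any weight. Two added measurements can destroy the equivalence (Section 6.1).

**Remark 2.** Failure of (4) is an open condition on $B$. Thus for any design outside the list, and nondegenerate Gaussian errors, a rank is skipped with positive probability whatever the true parameter.

**Remark 3.** Further gapless forms exist when $m=3$ (Section 6.3). We do not classify the cases $m\le3$.

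## 3. REGULARIZATION AND SOLUTION PATH

### 3.1 Monotone property

Inequality (4) would allow a rank to be optimal at just one value of $\lambda$. This almost never happens, so the monotone property of [15] extends to all gapless losses.

**THEOREM 2.** *Let $Q$ be gapless and put $\lambda_s=d_{s-1}-d_s$ for $1\le s\le m$. For almost every $z$,*
$$\infty=\lambda_0>\lambda_1>\dots>\lambda_m>\lambda_{m+1}=0.$$
*Moreover, (2) has a unique solution for each $s$, and it is the unique solution of (3) for $\lambda_{s+1}<\lambda<\lambda_s$.*

### 3.2 Length of a jump

Forms (B) and (C) belong to a hierarchy in which jumps of the rank are bounded.

**THEOREM 3.** *Let $Q(X)=\min_\xi\{\|X-\mathcal N(\xi)\|_F^2+\|\xi\|^2\}$, where $\mathcal N$ is a linear map whose values all have rank at most $t$, with $t\ge1$. Then*
$$d_{a+1}+d_{b-1}\le d_a+d_b\qquad\text{whenever } b-a>t.\tag{5}$$
*Consequently, consecutive ranks occurring among the solutions of (3) differ by at most $t$. This bound is attained for every $t\le m$.*

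## 4. STATISTICAL MODELS

Multi-task regression gives each response its own design. Its quadratic part is $Q(\Theta)=\sum_{j=1}^k\theta_j^TG_j\theta_j$, where $G_j$ is the Gram matrix of task $j$.

**THEOREM 4.** *For $p,k\ge4$, this form is gapless if and only if one of the following holds:*

*(i) all but at most one of the $G_j$ are proportional to each other;*

*(ii) $G_j=a_jG+b_jgg^T$ for all $j$, for some positive definite $G$, vector $g$, and scalars $a_j>0$, $b_j$.*

For example, take a shared design with some responses missing, keeping $Q$ positive definite. If all missing values belong to one task, (i) holds. If they all belong to one observation, (ii) holds. Now delete just two responses, in different tasks and at nonparallel design vectors. The $G_j$ then span three dimensions, so neither condition holds.

Diagonal $G_j$ give the weighted loss $\sum_{ij}w_{ij}(\theta_{ij}-z_{ij})^2$ with positive weights. In (ii), unless all $G_j$ are proportional, $G$ and $gg^T$ lie in their span and are diagonal. Hence the weighted loss is gapless exactly when deleting some row or some column of $(w_{ij})$ leaves a matrix of rank one.

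## 5. PROOF OF THEOREMS

The main work is necessity in Theorem 1. We first derive a condition on every $2\times2$ block of $C$. A dimension count then leaves three algebraic families, and a $3\times3$ construction removes the members that skip a rank.

We use the standard dimension and stratification properties of semialgebraic sets, including the smoothness of a semialgebraic function off a closed set of smaller dimension [3]. We also use two classical results.

- **Spaces of rank two** [2]; see also [6]. A linear space of real matrices of rank at most two, of dimension at least four, is supported after a change of variables in two rows, in two columns, or in one row and one column.
- **Fundamental theorem of projective geometry** [1]. A bijection of a real projective space of dimension at least two that maps lines onto lines is induced by a linear map.

**LEMMA 2.** *Let $Q$ be gapless.*

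*(a) If the entries of a submatrix are $Q$-orthogonal to all other entries, the restriction of $Q$ to that submatrix is gapless.*

*(b) Let $0\le t<m$, and let $U\in\mathbb R^{p\times(p-t)}$ and $V\in\mathbb R^{k\times(k-t)}$ have full column rank. Then $\bar Q(\bar X)=\min\{Q(X):U^TXV=\bar X\}$ is gapless. Its inverse is $\bar C(Y)=C(UYV^T)$.*

PROOF. (a) If $B$ is supported in the submatrix, setting the other entries of $\Theta$ to zero increases neither rank nor loss. So both problems have the same $d_s$.

(b) The formula for $\bar C$ is the Schur complement formula. We may assume that $U^TXV$ is the lower right block $X_{22}$. Put $X_0=\operatorname{diag}(I_t,0)$. For bounded $\Delta$ and large $h$,
$$r(hX_0+\Delta)=t+r\big(\Delta_{22}-\Delta_{21}(hI+\Delta_{11})^{-1}\Delta_{12}\big),$$
and the correction to $\Delta_{22}$ is uniformly $O(1/h)$. For the target $hX_0+B$ and rank bound $t+s$, the optimal $\Delta$ stay bounded because $\Delta=0$ is feasible. Hence $d_{t+s}(hX_0+B)\to\bar d_s(B_{22})$ as $h\to\infty$, and (4) passes to the limit. □

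**LEMMA 3.** *Let $Q$ be gapless, let $U\in\mathbb R^{p\times2}$ and $V\in\mathbb R^{k\times2}$ have rank two, and put $q(X)=2\det(U^TXV)$. Then*
$$\max_{Q(X)=1}q(X)=-\min_{Q(X)=1}q(X).\tag{6}$$

PROOF. Extend $U$ and $V$ to matrices as in Lemma 2(b), with $t=m-2$. Passing to $\bar Q$ changes neither extreme value, so assume $m=2$.

Denote the maximum by $\alpha>0$ and the minimum by $-\beta<0$, and let $B$ attain the maximum. Write a rank-one $X$ with $Q(X)=1$ as $\cos\theta\,B+\sin\theta\,B'$, where $Q(B')=1$ and $Q(B,B')=0$. Since $B$ is an eigenvector of $q$ relative to $Q$,
$$0=q(X)\ge\alpha\cos^2\theta-\beta\sin^2\theta.$$
Thus $d_1=\min\sin^2\theta\ge\alpha/(\alpha+\beta)$. As $d_0=1$ and $d_2=0$, (4) gives $\alpha\le\beta$. Swapping the columns of $U$ gives $\beta\le\alpha$. □

Differentiating (6) gives information about $C$ outside the block.

**LEMMA 4.** *Let $Q$ be gapless. For a dense open set of pairs of planes in $\mathbb R^p$ and $\mathbb R^k$, the planes have bases $u_1,u_2$ and $v_1,v_2$ such that*
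$$C[u_iv_i^T]\,v_j=0,\qquad u_j^T\,C[u_iv_i^T]=0\qquad(\{i,j\}=\{1,2\}).\tag{7}$$

PROOF. The common value $\mu(U,V)$ in (6) is semialgebraic, so it is differentiable on a dense open set. Fix $(U,V)$ in this set, and let $B_+$ and $B_-$ attain the maximum and minimum.

As functions of $(U,V)$, both $q(B_+)$ and $-q(B_-)$ lie below $\mu$ and touch it at the chosen point. Their gradients therefore agree there. Put $B_{1}=(B_++B_-)/\sqrt2$ and $B_2=(B_+-B_-)/\sqrt2$. Then
$$\det(U^TB_1V)+\det(U^TB_2V)\tag{8}$$
vanishes at the chosen point together with its gradient. This remains true after changing the bases of the two planes.

The eigenvector equations $q(B_\pm,\cdot)=\pm\mu Q(B_\pm,\cdot)$ give
$$q(B_1)=q(B_2)=0,\qquad q(B_2,\cdot)=\mu Q(B_1,\cdot),\qquad q(B_1,\cdot)=\mu Q(B_2,\cdot).$$
So the two matrices $U^TB_iV$ are singular and their sum is nonsingular. Choose the bases so that $U^TB_iV=E_{ii}$. Then $q(B_2,X)$ is proportional to $u_1^TXv_1$, so $B_1$ is a nonzero multiple of $C[u_1v_1^T]$. Likewise, $B_2$ is a nonzero multiple of $C[u_2v_2^T]$.

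Replacing $u_2$ by $u_2+hx$ changes (8) to $h\,x^TB_1v_2$. Hence $B_1v_2=0$. Varying the other three vectors gives the rest of (7). □

Define the *partial transpose* of a form $F$ by $F^\Gamma(uv^T,xy^T)=F(uy^T,xv^T)$. The difference $F-F^\Gamma$ is skew in $(u,x)$ and in $(v,y)$. It vanishes exactly when $F$ is a sum of forms $S\otimes T$ with symmetric factors.

**LEMMA 5.** *If $Q$ is gapless and $C=C^\Gamma$, then after a change of variables $C(Y)=\sum_{ij}(1+\alpha_i\beta_j)y_{ij}^2$.*

PROOF. We first show that three independent quadratic forms whose span contains a positive definite form remain independent on some plane. Take them to be $I,D,E$ with $D$ diagonal. If $D_{ii}\ne D_{jj}$ and $E_{ij}\ne0$ for some $i,j$, that coordinate plane works. Otherwise $D$ and $E$ commute, and we may take both diagonal. Choose three coordinates on which the three diagonals are independent. Within those coordinates, the plane $x_i+x_j+x_l=0$ works, because $x_i^2,x_j^2,x_l^2$ are independent on it.

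Write $C=\sum_aS_a\otimes T_a$ with symmetric factors and as few terms as possible, and call their number the *length*. Both families are linearly independent, and the span of each contains a positive definite matrix.

Suppose the length is at least three. Restrict the left factors to a plane on which they span three dimensions, and then do the same on the right. This gives a $2\times2$ block of length three, and all nearby blocks also have length three. But in the blocks of Lemma 4 the four matrices $u_iv_j^T$ are $C$-orthogonal, by (7) and $C=C^\Gamma$. Those blocks have length at most two, a contradiction.

The length is therefore at most two, and each family can be simultaneously diagonalized by congruence. Then $C(Y)=\sum c_{ij}y_{ij}^2$, where $(c_{ij})$ has positive entries and rank at most two. Scale its first row and column to ones. The matrix $(c_{ij}-1)$ then has rank at most one. □

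Let $\mathbb P=\mathbb{RP}^{p-1}\times\mathbb{RP}^{k-1}$, of dimension $\delta=p+k-2$, and put
$$\Sigma(F)=\{([u],[v])\in\mathbb P: r(F[uv^T])=1\}.$$
The next lemma is a variant of the theorem of Marcus and Moyls [13] on rank-one preservers, with the hypothesis imposed only on a hypersurface.

**LEMMA 6.** *Let $p,k\ge3$, and let $F$ be a symmetric form that is positive on rank-one matrices. If $\dim\Sigma(F)\ge\delta-1$, then either $F=F^\Gamma$, or*
$$F=S\otimes T+c\,\langle L,\cdot\rangle^2\tag{9}$$
*for some positive definite $S,T$, matrix $L$, and scalar $c$.*

PROOF. *Fibers.* Fix $u\ne0$ and define $N_xv=F[uv^T]^Tx$. The matrix $N_u$ is positive definite. So $F[uv^T]$ has rank one exactly when $v$ is a common eigenvector of all the matrices $N_u^{-1}N_x$. The fiber of $\Sigma(F)$ over $u$ thus comes from finitely many subspaces that meet pairwise in zero. On each subspace, the column space of $F[uv^T]$ is constant. The same statements hold with rows and columns exchanged. We write $N^v$ for the symmetric positive definite matrix given by $N^vu=F[uv^T]v$.

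*The hypersurface.* Suppose first that $\Sigma(F)\neq\mathbb P$. Its cone in $\mathbb R^{p+k}$ has an irreducible component of codimension one, whose vanishing ideal is generated by an irreducible polynomial $f(u,v)$. This $f$ divides all $2\times2$ minors of $F[uv^T]$. Hence it is homogeneous of degree at most two in each argument.

Suppose its degree in $v$ is two. It divides neither a nonzero derivative $\partial f/\partial v_j$ nor a nonzero polynomial in $u$ alone. So it has a real zero at which $\nabla_vf\ne0$ and the fiber over $u$ is proper. The zero set of $f(u,\cdot)$ then has dimension $k-1$ and lies in finitely many proper subspaces, so it contains a hyperplane. Since $f(u,\cdot)$ has a nonsingular zero, its zero set consists of two distinct hyperplanes. These meet nontrivially, contradicting the description of the fibers.

The same argument applies to $u$. Thus $f$ is linear in one argument and independent of the other, or it is bilinear.

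*Linear case.* Say $f=b^Tv$. The argument here also covers $\Sigma(F)=\mathbb P$, with any $b\neq0$. For nonzero $v\perp b$, the row space of $F[uv^T]$ does not depend on $u$, so $F[uv^T]=(N^vu)\,t(v)^T$ for some vector $t(v)$. Hence $F(uv^T,xy^T)$ is symmetric in $(u,x)$ when $v\perp b$. For fixed $u,x$, the skew form in $(v,y)$ given by $F-F^\Gamma$ therefore has a hyperplane in its kernel. Such a form is zero, so $F=F^\Gamma$.

*Bilinear case.* Let $f=u^TLv$. Let $a(u)$ be the common column space of the matrices $F[uv^T]$ with $0\ne v\perp L^Tu$. For any plane $\mathcal U\subset\mathbb R^p$ there is a nonzero $v\perp L^T\mathcal U$, and on $\mathcal U$ the map $a$ is induced by $N^v$. Thus $a$ is injective on projective space and maps lines onto lines. Its image is a projective subspace. It is contained in no hyperplane $u^\perp$, because $a(u)\not\perp u$.

By the fundamental theorem, $a$ is induced by a matrix $S$. On each plane $S$ is a nonzero multiple of some $N^v$, so $S$ is symmetric and may be taken positive definite. The row spaces similarly give a positive definite $T$. Hence
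$$F[uv^T]=\gamma(u,v)\,Suv^TT\qquad\text{when }u^TLv=0.$$
By linearity, $\gamma$ is constant when either argument is fixed. Any two values of $u$ share an admissible $v$, so $\gamma$ is a positive constant, which we absorb into $S$.

Put $E=F-S\otimes T$. By symmetry of $E$, for every $X$ the polynomial $u^TE[X]v$ vanishes where $f$ does, so it is a multiple of $f$. The range of the self-adjoint operator $E$ therefore lies in the span of $L$. This is (9). □

**LEMMA 7.** *Let $p,k\ge4$, let $Q$ be gapless, and suppose $C\ne C^\Gamma$. Then $C$ or $C^\Gamma$ has the form (9).*

PROOF. Let $\mathcal R\subset\mathbb P\times\mathbb P$ be the semialgebraic set of pairs $([u_1],[v_1]),([u_2],[v_2])$ that satisfy (7) and
$$C(u_1v_2^T,u_2v_1^T)\ne0.\tag{10}$$
Condition (7) forces both pairs of vectors to be independent. Given (7), condition (10) says that $C-C^\Gamma$ is nonzero on the block they span. That holds for a nonempty open set of pairs of planes. By Lemma 4,
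$$\dim\mathcal R\ge2(p-2)+2(k-2)=2\delta-4.$$

Choose a semialgebraic subset $\mathcal R'$ of dimension at least $2\delta-4$ on which the ranks $\rho_i=r(C[u_iv_i^T])$ are constant, say with $\rho_1\ge\rho_2$. By (7), the fibers of its first projection have dimension at most $\delta-2\rho_1$. The image therefore has dimension at least $\delta-4+2\rho_1$, which forces $\rho_1\le2$.

*Case $\rho_1=1$.* Then $\mathcal R'\subset\Sigma(C)\times\Sigma(C)$. Suppose $\dim\Sigma(C)\le\delta-2$. By stratification, $\mathcal R'$ contains a product $\Sigma_1\times\Sigma_2$ of manifolds of dimension $\delta-2>0$. Take a point of $\Sigma_1$ and write $C[u_1v_1^T]=ab^T$. By (7), $\Sigma_2$ lies in the product of the projective hyperplanes $a^\perp$ and $b^\perp$, and by dimension it is open there. So $\Sigma_2$ determines $[a]$ and $[b]$. Since $C$ is invertible, $\Sigma_1$ is a single point, a contradiction. Hence Lemma 6 applies to $C$.

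*Case $\rho_1=2$.* The first projection contains an open set. Consequently all $3\times3$ minors of $C[uv^T]$ vanish identically. Fix a point of $\mathcal R'$ over that open set, and apply the classification of spaces of rank two to the $k$-dimensional space $\{C[u_1v^T]:v\in\mathbb R^k\}$.

Its rows cannot lie in a fixed plane, since $v\mapsto C[u_1v^T]^Tu_1$ is invertible. Nor can its columns: that plane would be the column space of $C[u_1v_1^T]$, hence orthogonal to $u_2$, contrary to (10). So there are nonzero $a,b$ with
$$x^TC[u_1v^T]y=0\qquad\text{for all }v,\ x\perp a,\ y\perp b.$$
Equivalently, the columns of $C^\Gamma[u_1y^T]$ are multiples of $a$ whenever $y\perp b$. This holds for an open set of $u_1$, so $\dim\Sigma(C^\Gamma)\ge\delta-1$. Since $C^\Gamma(uv^T)=C(uv^T)>0$, Lemma 6 applies to $C^\Gamma$. □

The last lemma supplies an obstruction that (6) does not detect.

**LEMMA 8.** *Let $Q(X)=\sum w_{ij}x_{ij}^2+2\kappa x_{13}x_{31}$ be positive definite on $\mathbb R^{3\times3}$, with $w_{12}w_{21}>w_{11}w_{22}$. Suppose that for some $y\in\mathbb R$ the matrix*
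$$H=\begin{pmatrix}w_{11}&w_{12}&w_{13}y+\kappa\\ w_{21}&w_{22}&w_{23}y\\ w_{31}+\kappa y&w_{32}&w_{33}y\end{pmatrix}$$
*is nonsingular. Then $Q$ is not gapless.*

PROOF. Put $B_0=\operatorname{diag}(w_{11}^{-1/2},w_{22}^{-1/2},0)$. If $r(X)\le1$, then $x_{11}x_{22}=x_{12}x_{21}$, and so
$$\begin{aligned}Q(X-B_0)=1&+(\sqrt{w_{11}}\,x_{11}+\sqrt{w_{22}}\,x_{22}-1)^2\\&+\big(w_{12}x_{12}^2+w_{21}x_{21}^2-2\sqrt{w_{11}w_{22}}\,x_{12}x_{21}\big)+Q(X'),\end{aligned}$$
where $X'$ retains only the third row and column. The form in $(x_{12},x_{21})$ is positive definite. Hence the best rank-one approximations of $B_0$ are exactly $w_{ii}^{-1/2}E_{ii}$ for $i=1,2$. At both, the Hessian on the rank-one manifold is positive definite.

Let $\eta=H^{-1}e_3$ and $\xi=\pm H^{-T}e_3$. Then
$$\xi^TH\eta=\pm\frac{w_{11}w_{22}-w_{12}w_{21}}{\det H},$$
and we choose the sign that makes this negative. For small $\epsilon>0$, set $u_3=v_3=e_3$ and
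$$u_1=(1,\epsilon^2\xi_2,\epsilon)^T,\qquad u_2=(\epsilon^2\xi_1,1,\epsilon\xi_3)^T,$$
$$v_1=(1,\epsilon^2\eta_2,\epsilon y)^T,\qquad v_2=(\epsilon^2\eta_1,1,\epsilon\eta_3)^T.$$
The matrices $Y_{ab}=u_av_b^T$ form a basis converging to the standard one. Direct expansion gives, for $\{i,j\}=\{1,2\}$,
$$\begin{aligned}Q(Y_{11},Y_{22})&=\epsilon^4\,\xi^TH\eta,\\ Q(Y_{ii},Y_{ij})&=\epsilon^2(H\eta)_i+O(\epsilon^4)=O(\epsilon^4),\\ Q(Y_{ii},Y_{ji})&=\epsilon^2(H^T\xi)_i+O(\epsilon^4)=O(\epsilon^4).\end{aligned}\tag{11}$$

Put $X_i=Y_{ii}/\sqrt{Q(Y_{ii})}$ for $i=1,2$. Define $B_\epsilon$ by
$$Q(B_\epsilon,Y)=\begin{cases}Q(X_i,Y),&Y\in\{Y_{ii},Y_{i3},Y_{3i}\},\ i=1,2,\\0,&Y\in\{Y_{12},Y_{21},Y_{33}\}.\end{cases}$$
Then $B_\epsilon\to B_0$, and $Q(X_i-B_\epsilon)=d_0-1$, where $d_s$ now refers to $B_\epsilon$.

The tangent space at $X_i$ is spanned by the $Y_{ib}$ and $Y_{ai}$. By (11), the gradient of $Q(\cdot-B_\epsilon)$ on the rank-one manifold is $O(\epsilon^4)$ at $X_i$. For small $\epsilon$, all global minimizers lie in fixed coordinate neighborhoods of the two minimizers for $B_0$, and the objective is uniformly strongly convex on these. Therefore
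$$d_1\ge d_0-1-O(\epsilon^8).$$
On the other hand, for some $c>0$,
$$d_2\le Q(X_1+X_2-B_\epsilon)=d_0-2+2Q(X_1,X_2)\le d_0-2-c\epsilon^4.$$
Thus $d_0+d_2<2d_1$ for small $\epsilon$. □

### 5.1 Proof of Theorem 1

**Sufficiency of (A).** We use the Lagrangian dual, as in [10]. The additional point is that with one multiplier there is no duality gap, even at tied singular values. Put
$$\Lambda(X,\mu)=\|X-B\|_F^2+2\mu\langle M,X-B\rangle-\mu^2.$$
Then $\Lambda(X,\mu)\le Q(X-B)$, with equality when $\mu=\langle M,X-B\rangle$. By Eckart–Young,
$$\phi_s(\mu):=\min_{r(X)\le s}\Lambda(X,\mu)=\tau_s(B-\mu M)-\mu^2(1+\|M\|_F^2).$$
This function is concave and tends to $-\infty$ as $|\mu|\to\infty$. Let $\mu^*$ maximize it.

The minimizers of $\Lambda(\cdot,\mu^*)$ are the rank-$s$ truncated singular value decompositions of $B-\mu^*M$. They form a single point or a continuous image of a Grassmannian, and hence a compact connected set.

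Minimizers are locally bounded in $\mu$. By Danskin's theorem [5], the two one-sided derivatives of $\phi_s$ at $\mu^*$ are the minimum and maximum of $2(\langle M,X-B\rangle-\mu^*)$ over that set. Zero lies between them, so by connectedness some minimizer satisfies $\langle M,X-B\rangle=\mu^*$. Hence $d_s=\max_\mu\phi_s(\mu)$. Each sequence $s\mapsto\phi_s(\mu)$ is convex, and so is their maximum.

**Sufficiency of (B) and (C).** In (B), rescale the first column so that $G^{-1}=I+RR^T$ for some matrix $R$. Then $x^TGx=\min_\xi\{\|x-R\xi\|^2+\|\xi\|^2\}$. Inequality (5), proved independently in Section 5.3, applies with $\mathcal N(\xi)=R\xi e_1^T$ and $t=1$. It gives (4). Transposition gives (C).

**Necessity when $C=C^\Gamma$.** Use the form in Lemma 5. If all but at most one of the $\beta_j$ are equal, scaling rows and permuting columns gives (B). The same condition on the $\alpha_i$ gives (C).

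Otherwise, since $p,k\ge4$, we can select four $\alpha_i$ with no three equal, and likewise four $\beta_j$. By Lemma 2(a), the corresponding $4\times4$ form is gapless. Sort both lists increasingly, and apply Lemma 2(b) with
$$U=V=\big[e_1,\ (e_2+e_3)/\sqrt2,\ e_4\big].$$
We obtain a gapless $3\times3$ form with weights $w_{ij}=1/(1+a_ib_j)$. Here $a=(\alpha_1,(\alpha_2+\alpha_3)/2,\alpha_4)$ is strictly increasing, as is the analogous $b$.

Cauchy's formula gives
$$\big|\det(w_{ij})\big|=\frac{\prod_{i<j}|a_i-a_j|\,|b_i-b_j|}{\prod_{i,j}(1+a_ib_j)}\ne0,$$
and likewise all $2\times2$ minors are nonzero. After possibly swapping the first two columns, $w_{12}w_{21}>w_{11}w_{22}$. Lemma 8 with $\kappa=0$ and $y=1$ gives a contradiction.

**Necessity when $C\ne C^\Gamma$.** Apply Lemma 7. In (9) we must have $c\ne0$ and $r(L)\ge2$, since otherwise $C=C^\Gamma$. Change variables so that $S$ and $T$ are identities, $c=\pm1$, and $L$ is diagonal with entries $l_1\ge l_2\ge\dots\ge0$ and $l_2>0$. There are two possibilities:
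$$C(Y)=\|Y\|_F^2+c\Big(\sum_{i\le m}l_iy_{ii}\Big)^2,\tag{12}$$
$$C(Y)=\|Y\|_F^2+c\sum_{i,j\le m}l_il_j\,y_{ij}y_{ji}.\tag{13}$$

Put $\nu=l_1l_2$ and $\omega=\sqrt{(1+cl_1^2)(1+cl_2^2)}$. Take $q(X)=2(x_{11}x_{22}-x_{12}x_{21})$. Its nonzero eigenvalues relative to $Q$ are those of the product of the operators of $C$ and $q$ restricted to the leading $2\times2$ block. This product splits into diagonal and off-diagonal entries, and its eigenvalues are
$$\pm1,\ \ c\nu\pm\omega\quad\text{for (12)};\qquad\qquad\pm\omega,\ \ -c\nu\pm1\quad\text{for (13)}.$$

In (12) with $c=1$, the eigenvalue $\nu+\omega$ exceeds the absolute values of the others. In (13) with $c=-1$, so does $1+\nu$. Both cases contradict Lemma 3.

In (12) with $c=-1$, positivity gives $\|L\|_F<1$. Inversion yields (A), with $M=L/\sqrt{1-\|L\|_F^2}$.

It remains to exclude (13) with $c=1$. By Lemma 2(a), restrict to the leading $4\times4$ block. By Lemma 2(b), restrict $C$ further to rows $(1,3,2)$ and columns $(1,4,2)$, in those orders. The result is
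$$\bar C(Y)=\|Y\|_F^2+l_1^2y_{11}^2+l_2^2y_{33}^2+2\nu y_{13}y_{31},\qquad0<\nu<1.$$
Its inverse has the form in Lemma 8, with
$$w_{11}=\frac1{1+l_1^2},\quad w_{33}=\frac1{1+l_2^2},\quad w_{13}=w_{31}=\frac1{1-\nu^2},\quad\kappa=\frac{-\nu}{1-\nu^2},$$
and all other weights equal to one. We have $w_{12}w_{21}>w_{11}w_{22}$, and at $y=0$ we have $\det H=\kappa(1-w_{31})\ne0$. Lemma 8 gives a contradiction. □

### 5.2 Proof of Theorem 2

The function
$$g_s(B)=Q(B)-d_s(B)=\max_{r(X)\le s}\{2Q(B,X)-Q(X)\}$$
is convex and semialgebraic. Off a closed null set, all $g_s$ are smooth and $r(B)=m$. There every maximizer $X$ satisfies $\nabla g_s=2Q[X]$, so the maximizer $X_s(B)$ is unique. As in Lemma 1, it has rank $s$, and every $\lambda_s$ with $s\le m$ is positive.

The rank-$s$ manifold has dimension $n_s=s(p+k-s)$, so the derivative of $X_s$ has rank at most $n_s$. Each fiber of $X_s$ lies in an affine normal space to that manifold, of codimension $n_s$. By the constant rank theorem, the derivative has rank exactly $n_s$ on a dense open set. So does the positive semidefinite Hessian of $g_s$.

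Suppose $g_{s-1}+g_{s+1}=2g_s$ on a nonempty open set. Comparing Hessians gives $n_{s+1}\le n_s$, which is false for $s<m$. The equality set is therefore semialgebraic with empty interior, and hence null. Thus (4) is strict for almost every $B$. Since $z\mapsto B$ is linear and surjective, the theorem follows. □

### 5.3 Proof of Theorem 3

By Eckart–Young,
$$d_s=\min_\xi\{\|\xi\|^2+\tau_s(B+\mathcal N(\xi))\}.$$
Let $\Phi_a$ and $\Phi_b$ be optimal values of $B+\mathcal N(\xi)$ for $s=a$ and $s=b$. Using them for $a+1$ and $b-1$ respectively gives
$$d_{a+1}+d_{b-1}\le d_a+d_b-\sigma_{a+1}(\Phi_a)^2+\sigma_b(\Phi_b)^2.$$
Since $r(\Phi_b-\Phi_a)\le t$ and $b\ge a+1+t$, Weyl's inequality gives $\sigma_b(\Phi_b)\le\sigma_{a+1}(\Phi_a)$. This proves (5).

Consecutive ranks $a<b$ on the path both minimize $d_s+\lambda s$ at some $\lambda>0$. If $b-a>t$, then (5) shows that $a+1$ does too, a contradiction. Section 6.2 shows that the bound is attained. □

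### 5.4 Proof of Theorem 4

Whitening the common Gram matrix, rotating rows, and scaling and permuting columns turns (i) into (B) and (ii) into (C).

Conversely, apply Theorem 1. A multi-task form satisfies $Q=Q^\Gamma$. In case (A) this forces $r(M)\le1$, which is a special case of (B).

In the original variables, (B) reads $Q=S\otimes T+S'\otimes hh^T$ with $S,T$ positive definite. The block coupling tasks $i$ and $j$ is $T_{ij}S+h_ih_jS'$, and it must vanish for $i\ne j$. So either $S'$ is a multiple of $S$, or $h$ has at most one nonzero entry. Both give (i).

Finally, (C) reads $Q=S\otimes T+gg^T\otimes T'$. Its diagonal blocks are $G_j=T_{jj}S+T'_{jj}gg^T$, which is (ii). □

## 6. EXACT EXAMPLES

### 6.1 Two additional measurements

Let $Q(X)=\|X\|_F^2+(x_{11}-x_{22})^2+(x_{12}+x_{21})^2$ and $B=E_{11}+E_{22}$. As in Lemma 2(a), we may work in the leading $2\times2$ block. There a rank-one $X$ satisfies $Q(X)=2\|X\|_F^2$ and $Q(B,X)=\operatorname{tr}X$. Hence $(d_0,d_1,d_2)=(2,\tfrac32,0)$. The path jumps from rank two to rank zero at $\lambda=1$.

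### 6.2 One scalar random effect

Let $B=\operatorname{diag}(I_t,0)$, and take $\mathcal N(\xi)=\sqrt\epsilon\,\xi B$ with $\xi\in\mathbb R$ in Theorem 3. For $s\le t$,
$$d_s=\min_\xi\{\xi^2+(t-s)(1+\sqrt\epsilon\,\xi)^2\}=\frac{t-s}{1+\epsilon(t-s)}.$$
This is strictly concave in $s$, so only ranks $0$ and $t$ occur. With $t=m$ and $\epsilon$ small, a loss arbitrarily close to the Frobenius loss skips every intermediate rank.

### 6.3 Three predictors

Let $p=3$, and let every task have one of two Gram matrices, $G$ or $G'$. With $b_j$ the columns of $B$,
$$d_s=\min_{\dim\mathcal V=s}d(\mathcal V),\qquad d(\mathcal V)=\sum_j\operatorname{dist}_{G_j}(b_j,\mathcal V)^2.$$
Optimal subspaces $\mathcal V_-$ and $\mathcal V_+$ of dimensions $s-1$ and $s+1$ are nested, because one of them is $0$ or $\mathbb R^3$.

The plane $\mathcal V_+/\mathcal V_-$ has a basis orthogonal for both induced inner products. By Pythagoras, the two corresponding intermediate subspaces satisfy
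$$d(\mathcal V_1)+d(\mathcal V_2)=d(\mathcal V_-)+d(\mathcal V_+).$$
So (4) holds and the loss is gapless.

Suppose each Gram matrix is used at least twice and $G^{-1}G'$ has three distinct eigenvalues. Then (i) and (ii) both fail. By the calculation in Section 5.4, the loss has none of the forms (A)–(C). Thus Theorem 1 does not extend to $m=3$.

## 7. CONCLUSION

For matrices with at least four rows and four columns, we have determined all identifiable least squares problems in which a rank constraint and a rank penalty are equivalent for all data. A Kronecker design tolerates one additional measurement, or one exceptional row or column, and nothing else. It remains open to classify the cases $m\le3$, singular designs, and nonquadratic losses.
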